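# Optimal Test Data Sensitivity in Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction should depend little on any single training example. Futami and Iwata quantified this dependence in well-specified Bayesian learning and showed that it is $o(1/N)$ for $N$ training points. However, their analysis does not tell how small it can be made, how it grows with the model's complexity, or whether a correct model is needed. In this work, we answer these questions for binary classification, measuring sensitivity by the probability that deleting a random training point changes the predicted test label. For every class of VC dimension $d$, we construct a learner that has the optimal error $O(d/N)$ on realizable data and sensitivity $O(d^{3/2}\sqrt{\log(eN/d)}/N^2)$. It needs neither a prior nor the input distribution, and it adapts to noise and misspecification. In Bayesian learning, we remove the logarithm and prove a matching lower bound for linear classifiers, so the exact order is $d^{3/2}/N^2$. Furthermore, settling for constant error reduces this order by at most a factor of $\log d$.

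## 1 Introduction

The effect of one training example on a prediction is a basic quantity in uncertainty quantification. It also governs the reliability of leave-one-out error estimates [3, 4] and the number of decisions that change when a record is deleted.

Xu and Raginsky [2] identified epistemic uncertainty with the excess risk in **Bayesian learning**, where the parameter is drawn from a known prior and the model is well-specified. Futami and Iwata [1] then isolated the contribution of individual training points. Their **sensitivity** is the conditional mutual information between the test point and one training point, given the others. They evaluated it for Gaussian linear regression and showed, under a variance condition, that it is $o(1/N)$. They left misspecification and approximate inference open.

These results concern one predictor in one correct model. They do not tell us how insensitive an accurate learner can be. For a class of VC dimension $d$ with noiseless labels, the optimal error has order $d/N$ [5]. A natural guess for the probability that one deletion changes the predicted label is $d^2/N^2$: about $d$ of the $N$ points act as support vectors, and deleting one moves the classifier by about its error. Sample compression gives this order up to logarithms (Sec. 5), and we know of no better earlier bound.

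In this paper, we show that the answer is $d^{3/2}/N^2$. Theorem 1 attains this order, up to a factor $\sqrt{\log(eN/d)}$, for every VC class and without a prior. The same learner handles arbitrary data distributions, with the bound

$$\text{sensitivity}\ \lesssim\ \frac{\sqrt{d\log(eN/d)}}{N}\Big(\text{best error in the class}+\frac dN\Big).$$

Behind it is a deterministic statement. On every dataset and at every test input, the effects of all single deletions sum to $O(\sqrt{d\log(eN/d)})$.

Our other contribution is the exact order in Bayesian learning. Theorem 2 removes the logarithm by using the posterior predictive distribution, and Theorem 3 gives a matching lower bound. Corollary 2 shows that even a learner that only achieves error $1/10$ can improve on this order by at most a factor of $\log d$.

## 2 Preliminaries

Throughout, $c$ and $C$ denote positive absolute constants whose values may change. All maps are assumed measurable.

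### 2.1 Bayesian Learning

An example is $Z=(X,Y)\in\mathcal X\times\{0,1\}$. The training data $Z^N=(Z_1,\dots,Z_N)$ and the test point $Z$ are i.i.d. from a distribution $P$. We write $Z^{N\setminus n}$ for the training data without $Z_n$.

In a **Bayesian model**, $P=P_W$, where $W$ is drawn from a known prior. As in [1], the input distribution does not depend on $W$. The posterior predictive probability of label 1 is $p(x|Z^N)=\Pr(Y=1|X=x,Z^N)$. The sensitivity of [1] can be written as

$$I(Z;Z_n|Z^{N\setminus n})=\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}(p(X|Z^N))\,\big\|\,\mathrm{Ber}(p(X|Z^{N\setminus n}))\big).\tag{1}$$

### 2.2 Sensitivity of a General Learner

A **learner** gives a probability $q(x|S)\in[0,1]$ of predicting 1, for datasets $S$ of size $N$ or $N-1$. It may depend on $N$ and on the order of the data. Replacing the divergence in Eq. (1) by total variation gives the quantity that matters for decisions.

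**Definition 1.** The risk and the sensitivity of $q$ are

$$R(q)=\mathbb E\,|Y-q(X|Z^N)|,\qquad \Gamma(q)=\frac1N\sum_{n=1}^N\mathbb E\,\big|q(X|Z^N)-q(X|Z^{N\setminus n})\big|.$$

In a Bayesian model, the expectations include $W$.

If we predict $1\{q(X|S)>U\}$ with one uniform random threshold $U$, then $\Gamma$ is exactly the probability that a random deletion changes the predicted label. No other coupling of the two predictions gives a smaller probability. Thus $\Gamma$ is also the classical **hypothesis stability** [3, 4, 6], averaged over the deleted index.

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d\ge1$, and define

$$\eta(P)=\inf_{h\in\mathcal H}P(h(X)\ne Y).$$

This accounts for both label noise and misspecification of the class. We call $P$ **realizable** if $\eta(P)=0$. The **noise level** of a Bayesian model is $(\mathbb E\,\eta(P_W)^2)^{1/2}$.

## 3 Sensitivity for General Hypothesis Classes

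We first give a learner that depends only on $\mathcal H$ and $N$. The proofs of all results are in the appendices.

### 3.1 Bagged Boosting

Let $N\ge\max\{d,2\}$. Put $m=\lceil C_0d\rceil$ for a large absolute constant $C_0$, and $T=32\lceil\log_2(2N/d)\rceil$. Fix an empirical risk minimization (ERM) rule for $\mathcal H$.

Given a nonempty indexed dataset $B$, start with weights $u_1(i)=d/N$. For $t=1,\dots,T$:

1. Draw $m$ examples independently from $B$, with probabilities proportional to $u_t$.
2. Let $h_t$ be the ERM hypothesis on these examples, and put $e_t(i)=1\{h_t(x_i)\ne y_i\}$.
3. Set $u_{t+1}(i)=\min\{1,\ 2^{e_t(i)-1/32}u_t(i)\}$.

The output is $f_B=\frac1T\sum_th_t$. For empty $B$, let $f_B$ be a fixed member of $\mathcal H$.

Given a dataset $S$, form $B$ by keeping each index independently with probability $1/2$. Our learner is

$$q(x|S)=\psi(G_S(x)),\qquad G_S(x)=\mathbb E f_B(x),\qquad \psi(g)=\min\{1,(5g-2)_+\}.\tag{2}$$

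The expectation is over $B$ and the draws in step 1. The function $\psi$ equals 0 below $2/5$ and 1 above $3/5$.

### 3.2 Upper Bound under Misspecification

**Theorem 1.** *Let $\Lambda=d\log(eN/d)$. The learner in Eq. (2) has the following properties.*

*(a) For every dataset $z^N$ and every test input $x$,*

$$\sum_{n=1}^N\big|q(x|z^N)-q(x|z^{N\setminus n})\big|\le C\sqrt\Lambda .$$

*(b) For every distribution $P$, with $\varepsilon=\eta(P)+d/N$,*

$$R(q)\le C\varepsilon,\qquad \Gamma(q)\le C\,\frac{\sqrt\Lambda\,\varepsilon}{N}.$$

*Moreover, the conditional risk $r(Z^N)=\mathbb E\big[|Y-q(X|Z^N)|\,\big|\,Z^N\big]$ satisfies $\mathbb E\,r(Z^N)^2\le C\varepsilon^2$.*

The learner does not know $\eta(P)$. Part (a) holds for arbitrary labels and for test inputs far from the data.

The square root comes from orthogonality. The proof writes the effect of $z_n$ on $G_S(x)$ as an inner product between a feature of $x$ and a feature of $z_n$. Such an inner product also governs the linear regression example of [1]. Here the training features are orthogonal, and their squared lengths sum to $O(\Lambda)$. The factor $\varepsilon$ has a separate source: outside an event of probability $C\varepsilon$, the prediction is correct and no single deletion changes it at all.

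Replacing the expectation in Eq. (2) by an average of $N^4$ independent runs changes the bounds on $R$ and $\Gamma$ by $O(N^{-2})$. Hence polynomially many ERM calls, each on $O(d)$ examples, suffice.

## 4 Exact Order of Sensitivity in Bayesian Learning

### 4.1 Upper Bound from the Posterior Predictive Distribution

In the setting of [1], the logarithm can be removed.

**Theorem 2.** *Consider any Bayesian model with noise level at most $\eta$ relative to a class of VC dimension $d$, and put $\varepsilon=\eta+d/N$. There is a learner with*

$$R(q)\le C\varepsilon,\qquad \Gamma(q)\le C\,\frac{\sqrt d\,\varepsilon}{N}.$$

This learner averages $\psi(p(x|S'))$ over subsets $S'$ of the data whose size is random and of order $d/\varepsilon$. The proof uses a squared-loss version of the telescoping in [1]: sensitivities at successive sample sizes add up to a decrease in uncertainty.

Both $R$ and $\Gamma$ are convex in $q$. On a finite input space with a known input distribution, the minimax theorem therefore gives one learner that satisfies these bounds for all realizable targets simultaneously.

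### 4.2 Linear Classification Model

We now consider the linear classifiers $h_w(x)=1\{\langle w,x\rangle\ge0\}$ on $\mathbb R^d$. This class has VC dimension $d$.

**Theorem 3.** *There is an absolute constant $d_0$ such that the following holds. Let $d\ge d_0$, $1\le K\le d$, $\eta\ge0$, and $\varepsilon=\eta+d/N\le1/(64K)$. There is a Bayesian model, with noise level at most $\eta$ relative to linear classifiers, in which every learner with $R(q)\le K\varepsilon$ satisfies*

$$\Gamma(q)\ge\frac{c}{\log(2KN\varepsilon/d)}\cdot\frac{\sqrt d\,\varepsilon}{N}.$$

Averaging over $W$ shows that the bound on $\Gamma$ in Theorem 1 is optimal, up to a power of $\log(eN/d)$, at all noise levels below a constant. For $\eta=0$ and constant $K$, the logarithm in Theorem 3 is a constant. Theorems 2 and 3 then give the exact order.

**Corollary 1.** *There is an absolute constant $K$ such that, for all sufficiently large $d$ and all $N\ge64Kd$,*

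$$\sup_{\text{models}}\ \inf_{q:\,R(q)\le Kd/N}\Gamma(q)=\Theta\Big(\frac{d^{3/2}}{N^2}\Big).$$

*The supremum is over Bayesian models of noise level zero relative to a class of VC dimension $d$.*

One might hope that a much less accurate learner could be much less sensitive. This is not so.

**Corollary 2.** *Let $N\ge d\ge d_0$. Suppose that $R(q)\le1/10$ for every distribution realizable by a linear classifier on $\mathbb R^d$. Then some such distribution has*

$$\Gamma(q)\ge\frac{c\,d^{3/2}}{N^2\log d}.$$

To prove the lower bounds, we move $W$ in the direction of the test input. The prediction must respond, although the training inputs are almost orthogonal to that direction. With noiseless labels, the response comes only from training points that lie exactly on the decision boundary, which have probability zero. The main step is to show that a learner cannot concentrate its sensitivity on such points. We deduce this from the geometry of the posterior (Lemma 3).

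## 5 Related Work

Hypothesis stability goes back to Devroye and Wagner [3] and was developed in [4, 6]. Dagan and Feldman [7] nearly determined the sample complexity of *uniformly* stable learning of VC classes. At error $\varepsilon$, their stability parameter has order $d/(N\varepsilon)$ up to logarithms, which is vacuous at the optimal realizable error. Soloff, Barber and Willett [8] proved that bagging stabilizes any bounded predictor; see also [9]. With half-size bags, their bound gives $O(\sqrt N)$ in Theorem 1(a). Chakraborty, Luo and Barber [10] studied stability-constrained minimax rates for mean estimation and regression.

The closest earlier bounds come from stable sample compression [11]. A stable scheme of size $k$ gives $\Gamma=O(k^2/N^2)$ by counting pairs of retained points. Linear classifiers admit $k=O(d)$, but general VC classes do not [12]. Da Cunha, Larsen and Ritzert [13] obtained a randomized stable scheme of size $O(d\log N)$ by boosting on small samples. These routes give $d^2/N^2$ up to logarithms.

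Our inner algorithm is a variant of their sampled boosting and of Clarkson's reweighting [14], with weights capped as in [15]. The optimal error of bagging is due to Larsen [16], and Montasser [17] gave a leave-one-out analysis. Lemma 1 applies the decision tree argument of O'Donnell and Servedio [18] to the membership bits of the bag. Bounding the Bayes error by the VC dimension goes back to [19]. Our lower bound starts from an integration by parts of the kind used in fingerprinting arguments [20]. To our knowledge, neither the upper nor the lower bound of order $d^{3/2}/N^2$ was known.

## 6 Conclusion

We determined the smallest sensitivity compatible with optimal accuracy, in the worst case over classes of VC dimension $d$. It is $\Theta(d^{3/2}/N^2)$ in noiseless Bayesian learning, and the same up to $\sqrt{\log(eN/d)}$ when neither the prior nor the input distribution is known. We do not know whether this last factor is necessary. Under misspecification, our risk bound contains a constant multiple of $\eta(P)$. The optimal sensitivity when that constant must equal one is not settled here.

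## A Proof of Theorem 1

We use the standard VC inequality [21, Sec. 8.3]. For any $k$ examples and independent uniform signs $\xi_i$,

$$\mathbb E\sup_{h\in\mathcal H}\Big|\sum_{i=1}^k\xi_i1\{h(x_i)\ne y_i\}\Big|\le C\sqrt{dk}.\tag{3}$$

By symmetrization, ERM on $m$ i.i.d. examples has expected excess error at most $C\sqrt{d/m}$. We choose $C_0$ so that this is at most $1/100$.

For a dataset $S$, let $\xi_i=1$ if $i\in B$ and $\xi_i=-1$ otherwise.

**Lemma 1.** *For every $S$ and $x$, we have $\sum_i|G_S(x)-G_{S\setminus i}(x)|\le\sqrt{mT/2}$.*

*Proof.* Write $f=f_B(x)$. Since $G_{S\setminus i}(x)=\mathbb E[f|\xi_i=-1]$, we have

$$G_S(x)-G_{S\setminus i}(x)=\mathbb E[\xi_if].$$

We simulate the algorithm while reading few of the signs. The weights $u_t(i)$ can be computed for all $i\in S$ from $h_1,\dots,h_{t-1}$. To draw an example, propose $i\in S$ with probability proportional to $u_t(i)$ and read $\xi_i$. Accept if $\xi_i=1$, and otherwise repeat. If all signs have been read and equal $-1$, return the output for the empty dataset. The weights are positive, so the simulation ends almost surely. Given $B$, its output has the correct law.

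Let $\delta_i$ indicate that $\xi_i$ is read. Fixing the randomness used for the proposals, we observe three facts.

- Flipping an unread sign does not change the run. Hence $\mathbb E[\xi_if]=\mathbb E[\xi_i\delta_if]$.
- Whether $\xi_i$ is read does not depend on its value. Hence $\mathbb E[\xi_i\delta_i]=0$ and $\mathbb E\delta_i=2\Pr(\delta_i=1,\xi_i=1)$. Each positive sign that is read causes an acceptance, so $\sum_i\mathbb E\delta_i\le2mT$.
- For $i\ne j$, the event that both signs are read, with $\xi_i$ first, is unchanged by flipping $\xi_j$. The same holds with $i$ and $j$ exchanged. Hence $\mathbb E[\xi_i\delta_i\xi_j\delta_j]=0$.

Let $s_i$ be the sign of $\mathbb E[\xi_if]$. The Cauchy–Schwarz inequality gives

$$\sum_i|\mathbb E[\xi_if]|=\mathbb E\Big[(f-\tfrac12)\sum_is_i\xi_i\delta_i\Big]\le\frac12\Big(\sum_i\mathbb E\delta_i\Big)^{1/2}\le\sqrt{mT/2}.\qquad\blacksquare$$

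Since $\psi$ is 5-Lipschitz, this proves part (a).

**Lemma 2.** *Let $|S|\le N+2$, and let $L$ be the smallest number of errors of a member of $\mathcal H$ on $S$. Define*

$$A=\{i:\ |y_i-G_S(x_i)|>1/10\}.$$

*Then $|A|\le C(d+L)$. Moreover, $q(x_i|S\setminus J)=y_i$ whenever $i\notin A$ and $|J|\le2$.*

*Proof.* Put $\ell_i=|y_i-f_B(x_i)|$, so that $\mathbb E\ell_i=|y_i-G_S(x_i)|$. If $i\notin A$ and $|J|\le2$, then

$$|y_i-G_{S\setminus J}(x_i)|=\mathbb E[\ell_i\,|\,B\cap J=\emptyset]\le4\,\mathbb E\ell_i\le2/5.$$

This proves the second claim.

For the first claim, fix a nonempty $B$ and let $U_t=\sum_{i\in B}u_t(i)$. All weights are at most 1, so some hypothesis has weighted error at most $L$. The ERM guarantee gives

$$\mathbb E\Big[\sum_{i\in B}u_t(i)e_t(i)\,\Big|\,u_t\Big]\le L+U_t/100.$$

Since $2^{e_t(i)}=1+e_t(i)$, it follows that

$$\mathbb EU_{t+1}\le2^{-1/32}(1.01\,\mathbb EU_t+L)\le0.99\,\mathbb EU_t+L.$$

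As $U_1\le3d$, induction gives $\mathbb EU_t\le3d+100L$ for all $t$.

For $i\in B$, we also have

$$e_t(i)\le\frac1{32}+\log_2\frac{u_{t+1}(i)}{u_t(i)}+u_{t+1}(i).$$

If $u_{t+1}(i)<1$, this follows from the update rule. Otherwise, the right-hand side exceeds 1. Averaging over $t$ and using $u_{T+1}(i)/u_1(i)\le N/d$, we get

$$\ell_i\le\frac1{16}+\frac1T\sum_{t=1}^Tu_{t+1}(i)\qquad(i\in B).$$

The set $A$ does not depend on $B$. Taking expectations also over $B$ yields

$$\mathbb E\sum_{i\in A\cap B}\ell_i\le\frac{|A|}{32}+3d+100L.$$

Now $\sum_{i\in A}\ell_i=2\sum_{i\in A\cap B}\ell_i-\sum_{i\in A}\xi_i\ell_i$. The vector $(\ell_i)$ is a convex combination of error vectors of members of $\mathcal H$, so Eq. (3) applies to the last sum. Therefore,

$$\frac{|A|}{10}\le\frac{|A|}{16}+6d+200L+C\sqrt{d|A|},$$

which implies $|A|\le C(d+L)$. $\blacksquare$

We now prove part (b). Apply Lemma 2 to $S=Z^{N+1}$, with $Z_{N+1}$ as the test point. The construction is symmetric in the data, and $\mathbb EL\le(N+1)\eta(P)$. Thus

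$$\Pr(N+1\in A)=\frac{\mathbb E|A|}{N+1}\le C\varepsilon.$$

Outside this event, the predictions from $Z^N$ and from every $Z^{N\setminus n}$ all equal the test label. This gives $R(q)\le C\varepsilon$. Together with part (a), it also gives $N\Gamma(q)\le C\varepsilon\sqrt\Lambda$.

Finally, apply Lemma 2 to $S=Z^{N+2}$, with two independent test points. Comparing $L$ with the binomial error count of a nearly optimal hypothesis gives $\mathbb EL^2\le(N+2)^2\eta(P)^2+(N+2)\eta(P)$. Hence

$$\mathbb E\,r(Z^N)^2\le\Pr(N+1\in A,\ N+2\in A)\le\frac{\mathbb E|A|^2}{N^2}\le C\varepsilon^2.\qquad\blacksquare$$

## B Proof of Theorem 2

If $\varepsilon\ge1/8$, a constant learner suffices. Otherwise, put $k=\lfloor d/(4\varepsilon)\rfloor$. Then $k\ge2d$, $d/k\le8\varepsilon$, and $2k\le N/2$.

Define $q(x|S)$ as the mean of $\psi(p(x|S'))$, where $j$ is uniform on $\{k+1,\dots,2k\}$ and $S'$ is a uniform $j$-element subset of $S$. Write

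$$p_j=p(X|Z^j),\qquad v_j(x)=p(x|Z^j)(1-p(x|Z^j)),\qquad V_j=\mathbb E[v_j(X)|Z^j].$$

**Risk.** Given $Z^j$, every predictor has posterior expected error at least $\mathbb E[\min\{p_j,1-p_j\}|Z^j]\ge V_j$. Apply this to the learner of Theorem 1 for sample size $j$. Jensen's inequality and the second moment bound in that theorem give

$$\mathbb EV_j^2\le C\,\mathbb E(\eta(P_W)+d/j)^2\le C\varepsilon^2\qquad(j\ge k).\tag{4}$$

Checking the three pieces of $\psi$ shows that $p(1-\psi(p))+(1-p)\psi(p)\le3p(1-p)$. Thus $R(q)\le C\varepsilon$.

**Sensitivity.** Draw a uniform $j$-subset of $\{1,\dots,N\}$. If it contains $n$, replace $n$ by a uniform index outside the subset. The result is a uniform $j$-subset avoiding $n$. The two subsets differ with probability $j/N$, and they then share $j-1$ indices. The triangle inequality through their intersection and exchangeability give

$$\Gamma(q)\le\frac4N\sum_{j=k+1}^{2k}\mathbb E|\psi(p_j)-\psi(p_{j-1})|.\tag{5}$$

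Let $\zeta_j=p_j-p_{j-1}$. Since $(p_j)$ is a martingale,

$$\sum_{j=k+1}^{2k}\mathbb E\zeta_j^2=\mathbb EV_k-\mathbb EV_{2k}\le C\varepsilon.\tag{6}$$

If $p_{j-1}\notin[1/5,4/5]$, the value of $\psi$ can change only when $|\zeta_j|\ge1/5$. Otherwise, $\sqrt{v_{j-1}(X)}\ge2/5$. In both cases,

$$|\psi(p_j)-\psi(p_{j-1})|\le25\zeta_j^2+13|\zeta_j|\sqrt{v_{j-1}(X)}.$$

Condition on $\mathcal F=(Z^{j-1},X_j,X)$. The inputs are independent of $W$, so $Y_j$ is Bernoulli with mean $p(X_j|Z^{j-1})$, and $\zeta_j$ has mean zero. Thus $\zeta_j$ is an $\mathcal F$-measurable multiple of $Y_j-p(X_j|Z^{j-1})$, which implies

$$\mathbb E\big[|\zeta_j|\,\big|\,\mathcal F\big]=2\sqrt{v_{j-1}(X_j)\,\mathbb E[\zeta_j^2|\mathcal F]}.$$

Since $\mathbb E[v_{j-1}(X)v_{j-1}(X_j)]=\mathbb EV_{j-1}^2$, the Cauchy–Schwarz inequality and Eq. (4) give

$$\mathbb E\Big[|\zeta_j|\sqrt{v_{j-1}(X)}\Big]\le C\varepsilon\sqrt{\mathbb E\zeta_j^2}.$$

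By Eq. (6), the sum in Eq. (5) is therefore at most $C\varepsilon+C\varepsilon\sqrt{k\varepsilon}\le C\varepsilon\sqrt d$. $\blacksquare$

## C Proofs of Theorem 3 and Corollary 2

### C.1 Models and Reduction

Let $d\ge6$, and let $\gamma=\mathcal N(0,I_d)$ have density $\varphi_d$. For $\alpha\in(0,1]$ and $\kappa\in[1,\infty]$, define the model $M(\alpha,\kappa)$ as follows. The parameter is $W\sim\gamma$. With probability $1-\alpha$, an example is the **blank** $o=(0,1)$, which every linear classifier labels correctly. Otherwise, $X\sim\gamma$ and

$$\Pr(Y=1|X,W)=\big(1+e^{-\kappa\langle W,X\rangle/\sqrt d}\big)^{-1}.$$

For $\kappa=\infty$, this means $Y=h_W(X)$.

Given $W$, a non-blank label differs from $h_W(X)$ with probability at most

$$\int_{\mathbb R}\frac{e^{-\kappa|t|/\sqrt d}}{\sqrt{2\pi}\,|W|}\,dt=\sqrt{\frac2\pi}\,\frac{\sqrt d}{\kappa|W|}.$$

Since $\mathbb E|W|^{-2}=1/(d-2)$, this has $L^2$ norm at most $1/\kappa$. The noise level is thus at most $\alpha/\kappa$.

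Let $X_*\sim\gamma$ be an independent test input. Let $\Delta_n$ be $q(X_*|Z^N)$ minus its value after $Z_n$ is replaced by $o$. Define

$$a=\mathbb E\big[\mathrm{sgn}\langle W,X_*\rangle\,q(X_*|Z^N)\big],\qquad s=\sum_n\mathbb E|\Delta_n|.$$

For $\alpha\le1/2$, we have

$$a\ge\frac12-\frac{R(q)}\alpha-\frac2\kappa,\qquad s\le\frac{N\Gamma(q)}\alpha.\tag{7}$$

The first inequality follows from $|Y-q|=Y-(2Y-1)q$ and the bound on label flips. For the second, put $D_n=|q(X_*|Z^N)-q(X_*|Z^{N\setminus n})|$. As $\Delta_n=0$ when $Z_n=o$, the triangle inequality gives

$$\mathbb E|\Delta_n|\le\alpha\,\mathbb E[D_n|Z_n\ne o]+\alpha\,\mathbb E[D_n|Z_n=o]\le\mathbb ED_n.$$

It remains to note that $\alpha\sum_n\mathbb ED_n\le N\Gamma(q)$.

**Proposition 1.** *Let $d\ge d_0$, $\alpha\le1/2$, and $\bar N:=2\alpha N\ge d$. Suppose that $a\ge1/4$ in $M(\alpha,\kappa)$.*

*(i) If $\kappa<\infty$, then $\Gamma(q)\ge c\,\alpha\sqrt d\big/\big(\kappa N\sqrt{\log(2\kappa\bar N/d)}\big)$.*

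*(ii) If $\kappa=\infty$ and $\bar N\le64d^2$, then $\Gamma(q)\ge c\,d^{3/2}\big/\big(N^2\log(2\bar N/d)\big)$.*

*Proof of Theorem 3.* Put $\alpha=32K\max\{\eta,d/N\}\le1/2$, so that $R(q)/\alpha\le1/16$. If $\eta\le d/N$, take $\kappa=\infty$; then $\bar N=64Kd\le64d^2$. Otherwise, take $\kappa=32K$; then $\alpha/\kappa=\eta\ge\varepsilon/2$. In both cases, the noise level is at most $\eta$, and Eq. (7) gives $a\ge1/4$. Proposition 1 yields the claim. $\blacksquare$

*Proof of Corollary 2.* Let $\Gamma^*$ be the supremum of $\Gamma(q)$ over realizable distributions. Take $\kappa=\infty$ and regard $a$ and $s$ as functions of $\alpha$. By Eq. (7), $a(1/2)\ge3/10$. Differentiating the product measure gives, for $\alpha\le1/2$,

$$|a'(\alpha)|\le\sum_n\mathbb E\big[|\Delta_n|\,\big|\,Z_n\ne o\big]=\frac{s(\alpha)}\alpha\le\frac{N\Gamma^*}{\alpha^2}.$$

We may assume that $\Gamma^*\le d^{3/2}/(20N^2)$. Integration then gives $a(\alpha_0)\ge1/4$ at $\alpha_0=\min\{1/2,d^{3/2}/N\}$. Here $d\le\bar N\le2d^{3/2}$, so Proposition 1(ii) applies. Its bound holds on average over $W$, and hence for some $P_W$. $\blacksquare$

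### C.2 Proof of Proposition 1

**Smoothing.** Let $\bar q$ be the mean of $q$ when each training entry is independently blanked with probability $1/2$. Define $\bar\Delta_n$ from $\bar q$ as above. From now on, we work with $\bar q$ in $M(2\alpha,\kappa)$.

Blanking turns this model into $M(\alpha,\kappa)$. Therefore the correlation $a$ is unchanged, and Jensen's inequality gives the first bound in

$$\sum_n\mathbb E|\bar\Delta_n|\le s,\qquad \sum_n\bar\Delta_n^2\le1.\tag{8}$$

The second is Bessel's inequality: as in Lemma 1, $\bar\Delta_n$ is the inner product of $q$ with the sign recording whether entry $n$ is kept.

Put $v=X_*/|X_*|$ and $g_n=\langle X_n,v\rangle$. Fix all inputs, and let $F(w)$ be the conditional mean of $\bar q(X_*|Z^N)$ given $W=w$. Write $w=w_\perp+tv$ with $w_\perp\perp v$. Let $\bar\Phi$ be the standard normal tail function. Along each such line, integration by parts and $\bar\Phi(|t|)\le2\varphi_1(t)$ give

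$$\int\mathrm{sgn}(t)F\,\varphi_1(t)\,dt=\int\bar\Phi(|t|)\,dF\le2\int\varphi_1(t)\,|dF|.\tag{9}$$

**Noisy labels.** The function $F$ is multilinear in the probabilities $\pi_n=\Pr(Y_n=1|X_n,w)$ of the non-blank examples. Their derivatives along $v$ are $\kappa g_n\pi_n(1-\pi_n)/\sqrt d$. Conditionally on $w$ and the inputs,

$$\frac{\partial F}{\partial\pi_n}=\mathbb E[\bar\Delta_n|Y_n=1]-\mathbb E[\bar\Delta_n|Y_n=0],$$

so $\pi_n(1-\pi_n)|\partial F/\partial\pi_n|$ is at most the conditional mean of $|\bar\Delta_n|$. Averaging Eq. (9) gives

$$a\le\frac{2\kappa}{\sqrt d}\sum_n\mathbb E|g_n\bar\Delta_n|.$$

The variable $g_n$ is zero for a blank and standard normal otherwise. Split at $|g_n|=t$, and use Eq. (8) with the Cauchy–Schwarz inequality on the tail. This yields

$$a\le\frac{2\kappa}{\sqrt d}\Big(ts+C\sqrt{\bar N}e^{-ct^2}\Big).$$

Taking $t^2=C\log(2\kappa\bar N/d)$ with $C$ large gives $s\ge c\sqrt d/(\kappa t)$. Eq. (7) proves (i).

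**Noiseless labels.** Fix $n$ and put $D=Z^{N\setminus n}$. Let $\mathcal C_D$ be the convex cone of parameters consistent with $D$. The posterior given $D$ is $\gamma$ conditioned on $\mathcal C_D$. For $x\ne0$, let $p_y(D,x)$ be the posterior probability that $h_W(x)=y$, and define

$$b(D,x)=\frac1{\gamma(\mathcal C_D)|x|}\int_{x^\perp\cap\,\mathcal C_D}\varphi_d(w)\,dw.$$

This is the posterior density of $\langle W,x\rangle$ at zero. For almost every $x$, the condition $b>0$ implies that $x^\perp$ meets the interior of $\mathcal C_D$, so $p_0,p_1>0$. Put

$$r_n=\frac{b(D,X_n)}{p_{Y_n}(D,X_n)},$$

with $r_n=0$ for a blank.

On almost every line in Eq. (9), $F$ is a step function, and the hyperplanes $X_n^\perp$ are crossed one at a time. The jump at $X_n^\perp$ has size at most $|\bar\Delta_n(0)|+|\bar\Delta_n(1)|$, where the argument is the value assigned to $Y_n$. Projection from $X_n^\perp$ onto $v^\perp$ has Jacobian $|g_n|/|X_n|$. Averaging over $w_\perp$ thus bounds the right-hand side of Eq. (9) by

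$$2\sum_{n:X_n\ne0}\frac{|g_n|}{|X_n|}\int_{X_n^\perp}\big(|\bar\Delta_n(0)|+|\bar\Delta_n(1)|\big)\varphi_d(w)\,dw.$$

Split each integral according to the cone $\mathcal C_D$ containing $w$. Given the inputs, the labels $(D,y)$ have probability $\gamma(\mathcal C_D)p_y(D,X_n)$. It follows that

$$a\le2\sum_n\mathbb E\big[r_n|g_n||\bar\Delta_n|\big].\tag{10}$$

We next describe the measure weighted by $r_n$. Let $\Pi$ be the projection onto $W^\perp$, let $X\sim\gamma$ be independent, and put $X'=\Pi X$. For every nonnegative $H$,

$$\mathbb E[b(D,X)H(D,X)]=\mathbb E\frac{H(D,X')}{\sqrt{2\pi}\,|W|}.$$

Indeed, given $D$, both sides integrate $H(D,x)1\{w\in\mathcal C_D\}/\gamma(\mathcal C_D)$ against $\delta(\langle w,x\rangle)\gamma(dw)\gamma(dx)$. They are the two orders of integration in the coarea formula.

Put $r=b(D,X')/p_1(D,X')$ and $g=\langle X',v\rangle$. Sum over the two labels, use the symmetry $X'\mapsto-X'$, and apply the Cauchy–Schwarz inequality with $\mathbb E|W|^{-2}=1/(d-2)$. For every nonnegative function $H$ of two variables, we obtain

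$$\sum_n\mathbb E\big[r_nH(r_n,|g_n|)\big]\le\frac{C\bar N}{\sqrt d}\sqrt{\mathbb E\,H(r,|g|)^2}.\tag{11}$$

The following lemma is proved in Sec. C.3.

**Lemma 3.** *Let $\tau=d^{3/2}/\bar N$. For $0<t\le\sqrt d$, we have $\Pr(\tau r>t)\le Ce^{-ct^2}$.*

Define $M=\max\{|g|,\min\{\tau r,\sqrt d\}\}$, and define $M_n$ in the same way from $g_n$ and $r_n$. Given $W$ and $v$, the variable $g$ is a centered Gaussian with variance at most 1. Hence $\Pr(M>t)\le Ce^{-ct^2}$ for all $t>0$. We split the sum in Eq. (10) into three parts.

- Where $\tau r_n\le\sqrt d$ and $M_n\le t$, the contribution is at most $t^2s/\tau$.
- Where $\tau r_n\le\sqrt d$ and $M_n>t$, the Cauchy–Schwarz inequality and Eqs. (8) and (11) bound it by
$$\Big(\tau^{-1}\sum_n\mathbb E\big[r_nM_n^31\{M_n>t\}\big]\Big)^{1/2}\le C\frac{\bar N}{d}e^{-ct^2}.$$
- Where $\tau r_n>\sqrt d$, we use $|\bar\Delta_n|\le1$. Eq. (11) and Lemma 3 bound the contribution by $C\bar Nd^{-1/2}e^{-cd}$.

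Take $t^2=C\log(2\bar N/d)$ with $C$ large. Since $\bar N\le64d^2$, the last two parts total at most $1/16$ once $d_0$ is large. As $a\ge1/4$, Eq. (10) gives $s\ge\tau/(16t^2)$. By Eq. (7),

$$\Gamma(q)\ge\frac{\bar Ns}{2N^2}\ge\frac{d^{3/2}}{32\,t^2N^2}.$$

This proves (ii). $\blacksquare$

### C.3 Proof of Lemma 3

We use three standard facts.

- Marginals of log-concave densities, and their tail functions, are log-concave [22].
- A set of $\nu$ hyperplanes through the origin cuts $\mathbb R^d$ into at most $2\sum_{j<d}\binom\nu j$ cells [23].
- Let $u_1,\dots,u_k$ have pairwise distances at least $\delta$ and norms at most $\rho$, and let $X\sim\gamma$. Then $\max_j\langle u_j,X\rangle$ has mean at least $c\delta\sqrt{\log k}$ (Sudakov). It falls more than $z$ below its mean with probability at most $2e^{-cz^2/\rho^2}$ (Gaussian concentration) [21].

Draw $W_1,\dots,W_k$ from the posterior given $D$, conditionally independently of each other and of $(W,X)$. We first show that, outside an event of probability $Ck^2e^{-d/2}$,

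$$|\Pi(W_j-W_l)|\ge c_1\tau\quad(j\ne l),\qquad |\Pi W_j|\le C_1\tau.\tag{12}$$

Put $\theta=d/\bar N\le1$, so that $\tau=\theta\sqrt d$.

**Size of the cone.** If $\nu$ is the number of non-blanks in $D$, then $\mathbb E\binom\nu j\le\bar N^j/j!$. The expected number of cells is therefore at most $2e^d\theta^{-(d-1)}$. Given the inputs, each cell contains $W$ with probability equal to its Gaussian measure. With $v_0=e^{-2d}\theta^{d-1}$, we obtain

$$\Pr(\gamma(\mathcal C_D)<v_0)\le2e^{-d}.$$

**Separation.** By comparison with Lebesgue measure, any ball of radius $z\sqrt d$ in $\mathbb R^{d-1}$ has Gaussian measure at most $(Cz)^{d-1}$. Condition on $D$, $W$ and $W_l$, with $\gamma(\mathcal C_D)\ge v_0$. The probability that $|\Pi(W_j-W_l)|<c_1\tau$ is at most

$$v_0^{-1}(Cc_1\theta)^{d-1}\le e^{-d}$$

for a small absolute constant $c_1$.

**Radius.** Each $W_j$ has marginal law $\gamma$, so $\Pr(|W_j|>2\sqrt d)\le e^{-d/2}$. If $|w|\le2\sqrt d$, the angle between $w$ and $W$ is at least $|\Pi w|/(2\sqrt d)$. Consequently,

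$$\Pr(w\in\mathcal C_D\,|\,W)=\Big(1-\frac{2\alpha\,\angle(w,W)}\pi\Big)^{N-1}\le\exp\Big(-\frac{d\,|\Pi w|}{4\pi\tau}\Big).$$

When $\gamma(\mathcal C_D)\ge v_0$, the posterior is bounded by $v_0^{-1}1\{w\in\mathcal C_D\}\gamma(dw)$. Summing over the shells $i\tau<|\Pi w|\le(i+1)\tau$ gives

$$\Pr\big(|\Pi W_j|>C_1\tau,\ |W_j|\le2\sqrt d,\ \gamma(\mathcal C_D)\ge v_0\big)\le e^{2d}\sum_{i\ge C_1}(C(i+1))^{d-1}e^{-di/(4\pi)}\le e^{-d}$$

for a large absolute integer $C_1$. A union bound proves Eq. (12).

**Tail of $r$.** Fix $D$, $W$ and $X$. Almost surely, $W$ is an interior point of $\mathcal C_D$ and $X'\ne0$. Since $\langle W,X'\rangle=0$, zero lies in the interior of the support of $\langle W_j,X'\rangle$. The tail function of this variable is log-concave, and its logarithmic derivative at zero is $-r$. Therefore,

$$\Pr\big(\langle W_j,X'\rangle>z\,\big|\,D,W,X\big)\le e^{-rz}\qquad(z\ge0).$$

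If $\tau r>t$, a union bound shows that all $k$ inner products are at most $\tau\log(2k)/t$ with conditional probability at least $1/2$. Thus

$$\Pr(\tau r>t)\le2\Pr\Big(\max_j\langle\Pi W_j,X\rangle\le\frac{\tau\log(2k)}t\Big).\tag{13}$$

The vectors $\Pi W_j$ are independent of $X$. When Eq. (12) holds, the maximum has conditional mean at least $c_2\tau\sqrt{\log k}$. It is at most half of this value with conditional probability at most $2k^{-c}$.

Choose $k=\lfloor e^{c_3t^2}\rfloor$ with $c_3=\min\{1/8,c_2^2/16\}$. If $k<2$, then $t$ is bounded by a constant and the lemma is trivial. Otherwise,

$$\frac{\log(2k)}t\le\frac{2\log k}t\le\frac{c_2}2\sqrt{\log k}.$$

Eq. (13) and $t^2\le d$ now give

$$\Pr(\tau r>t)\le4k^{-c}+Ck^2e^{-d/2}\le Ce^{-ct^2}.\qquad\blacksquare$$
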